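# A Short Proof of the κ-Robustness of AlignIns via Unclipped Benign Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor defense in Federated Learning (FL) is κ-robust if its output lies within squared distance κ of the average benign update. Xu, Zhang and Hu state such a guarantee for their filter-and-clip defense AlignIns. Their proof splits into cases and tracks the malicious updates that pass the filter. We show that neither step is needed: it suffices to compare the output with one benign update that clipping leaves unchanged, and to average over the choice of that update. This gives a smaller coefficient for the whole original range of attack ratios. The original proof relies on two conditions that its statement omits, and our short proof uses the same two. We show that the statement is false if either is simply dropped. We also prove versions that replace them with explicit conditions on the attack ratio and the learning rate.

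## 1. Introduction

In FL [1], a server trains a model by aggregating updates that clients compute on private data. Because the server cannot see how an update was produced, a few malicious clients can plant a backdoor in the model. Many defenses respond by discarding suspicious updates and clipping the rest.

AlignIns [2] is a defense of this kind. Its main theoretical result [2, Lemma 1] concerns $n$ clients, of which $m<n/(3+\epsilon)$ are malicious. It bounds the squared aggregation error by

$$\kappa_0:=\Big(1+\frac{m}{n-2m}\Big)\Big(\Big(\frac2\epsilon+1\Big)(2\bar\nu+\bar\zeta)+8c^2\Big),$$

where $\bar\nu$ measures gradient noise, $\bar\zeta$ measures data heterogeneity, and $c$ is the clipping threshold.

The existing proof distinguishes whether a malicious update survives the filter. If one does, it partitions the retained set, expands the error into three sums, and estimates distances between malicious and benign updates. A separate three-term expansion controls the spread of the benign updates. The proof also treats the retained benign updates as unclipped, and it applies the heterogeneity assumption to gradients taken at different points. *Neither step follows from the printed hypotheses, and the printed statement is false without further conditions.*

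In this work, we use only one property of the output, namely that its norm is at most $c$. Our contributions are as follows.

- ***We prove the robustness bound in a few lines, with no case distinction.*** Under the conditions that the original proof uses, we obtain the coefficient $8c^2+(1/2+1/\epsilon)(\bar\nu+\bar\zeta)\le\kappa_0$ for all $m<n/(3+\epsilon)$.
- ***We extend the argument to the median clipping that AlignIns actually performs.*** We recover $\kappa_0$ for $m\le n/5$ and a finite coefficient for $m<n/4$.
- We give counterexamples showing that neither implicit condition can be deleted.

## 2. Background and Related Works

**Federated Learning.** Fix a round with global model $\theta\in\mathbb R^d$. Let $\mathcal B\subseteq[n]$ be the set of benign clients, so $|\mathcal B|=n-m$. Each $i\in\mathcal B$ runs $\tau$ steps of SGD on its objective $\mathcal L_i$:

$$\theta_i^0=\theta,\qquad \theta_i^{s+1}=\theta_i^s-\eta g_i^s .$$

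It then sends $\Delta_i=\theta_i^\tau-\theta$. Malicious clients send arbitrary vectors. For a nonempty set $\mathcal A$ of clients, $\bar\Delta_{\mathcal A}$ denotes the average of their updates.

**Filtering and clipping in AlignIns.** AlignIns [2] assigns two scores to each update. The TDA score is the cosine of the angle between $\Delta_i$ and $\theta$. The MPSA score is the fraction of the $k$ largest-magnitude coordinates of $\Delta_i$ whose signs agree with $\operatorname{sgn}(\sum_j\operatorname{sgn}\Delta_j)$. A client joins the retained set $\mathcal S$ if its two scores are within $\lambda_c$ and $\lambda_s$ standard deviations of the respective medians. Both radii default to $1$. The output is

$$\widetilde\Delta=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\operatorname{clip}_c(\Delta_i),\qquad c=\operatorname{med}\{\|\Delta_i\|\}_{i\in\mathcal S},$$

where $\operatorname{clip}_c$ is the projection onto the ball of radius $c$ about the origin. FLAME [3] also clips at a median norm, but takes the median over all $n$ updates.

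**Proving robustness in FL.** Allouah et al. [4] measure aggregation error relative to the variance of the benign inputs. LASA [5] and AlignIns [2] use a constant bound instead, and FedDAB [6] states the coefficient $\kappa_0$ for a different filter. Our proof combines ideas from two lines of work.

*1) Overlap arguments* compare two averages through points that are close to both. They underlie the notion of resilience in robust statistics [7]. The closest to ours is that of Karakulev et al. [8, Proposition 2.1], who sum a two-term inequality over the clients that are both selected and benign. They then use the minimal variance of their selected set, whereas we use the clipping radius.

*2) Clipping arguments* control the bias of clipping through honest vectors that stay unclipped, as in the analysis of Adaptive Robust Clipping [9, Lemma B.4].

Neither idea is new here. Our contribution is to show that together they replace the proof in [2], and to identify the conditions that the result needs.

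## 3. Our Solution: Comparison with an Unclipped Update

Let $\mathcal P:=\{i\in\mathcal B:\|\Delta_i\|\le c\}$, and suppose that $\mathcal P$ is nonempty. The output $\widetilde\Delta$ is an average of vectors of norm at most $c$, so $\|\widetilde\Delta\|\le c$. Hence, for every $i\in\mathcal P$,

$$\|\widetilde\Delta-\bar\Delta_{\mathcal B}\|^2\le2\|\widetilde\Delta-\Delta_i\|^2+2\|\Delta_i-\bar\Delta_{\mathcal B}\|^2\le8c^2+2\|\Delta_i-\bar\Delta_{\mathcal B}\|^2 .$$

Averaging over $\mathcal P$ and extending the sum to $\mathcal B$ gives

$$\|\widetilde\Delta-\bar\Delta_{\mathcal B}\|^2\le8c^2+\frac2{|\mathcal P|}\sum_{i\in\mathcal B}\|\Delta_i-\bar\Delta_{\mathcal B}\|^2. \tag{1}$$

Inequality (1) holds for every realization of the updates. The attack, the filter and the threshold may therefore depend on the benign updates in any way. It remains only to count $\mathcal P$ and to bound the benign variance.

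## 4. Robustness Analysis

We adopt the three assumptions of [2]. None of them constrains the malicious clients.

**Assumption 1** (Smoothness). For each $i\in\mathcal B$, the gradient $\nabla\mathcal L_i$ is $\mu$-Lipschitz.

**Assumption 2** (Gradient noise). For each $i\in\mathcal B$, conditionally on everything before local step $s$, the noise $\xi_i^s:=g_i^s-\nabla\mathcal L_i(\theta_i^s)$ has mean zero and second moment at most $\nu_i^2$. Put $\bar\nu:=|\mathcal B|^{-1}\sum_{i\in\mathcal B}\nu_i^2$.

**Assumption 3** (Heterogeneity). With $\mathcal L_{\mathcal B}:=|\mathcal B|^{-1}\sum_{i\in\mathcal B}\mathcal L_i$, every $x\in\mathbb R^d$ satisfies

$$\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\|\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal B}(x)\|^2\le\bar\zeta .$$

For a family $u=(u_i)_{i\in\mathcal B}$ of random vectors with average $\bar u$, define its *spread* by

$$D(u):=\Big(\mathbb E\,\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\|u_i-\bar u\|^2\Big)^{1/2}.$$

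### 4.1. Robustness Analysis of AlignIns

**Definition 1** (κ-robustness [5]). An aggregation rule is κ-robust if $\mathbb E\|\widetilde\Delta-\bar\Delta_{\mathcal B}\|^2\le\kappa$.

The definition printed in [2] omits the expectation, but the proof there bounds this expected error. That proof treats $c$ as a constant. When $c$ is random, read $\mathbb E[c^2]$ for $c^2$ in $\kappa_0$ and in all bounds on the expected error. Conditions on $\mathcal S$ are required to hold almost surely.

The proof in [2] uses the following two conditions without listing them.

- **(C1)** Every $i\in\mathcal S\cap\mathcal B$ has $\|\Delta_i\|\le c$. This is used where the retained updates are bounded by $c$ while the benign ones among them are still treated as raw SGD updates.
- **(C2)** The gradients $h_i^s:=\nabla\mathcal L_i(\theta_i^s)$ satisfy $D(h^s)^2\le\bar\zeta$ for $0\le s<\tau$. This is used in the local-divergence lemma, where Assumption 3 is applied at the clients' distinct iterates. For $\tau=1$ it follows from Assumption 3.

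**Lemma 1** (κ-robustness of AlignIns). *Let Assumptions 2–3, (C1) and (C2) hold. Suppose that $n>1$, that $0\le m<n/(3+\epsilon)$ with $\epsilon>0$, that $\eta\le1/(2\tau)$, and that $|\mathcal S|\ge n-2m$. Then*

$$\mathbb E\|\widetilde\Delta-\bar\Delta_{\mathcal B}\|^2\le8c^2+\Big(\frac12+\frac1\epsilon\Big)(\bar\nu+\bar\zeta)\le\kappa_0 .$$

*Proof.* See Appendix A.2.

**Remark 1.** The factor $1+m/(n-2m)$ is not needed, and the remaining variance term shrinks by a factor of at least four. The proof works for any filter and any threshold that meet the hypotheses. One could also read the target in [2] as the average of the *clipped* benign updates. In that reading the output and the target both have norm at most $c$, so the error is at most $4c^2\le\kappa_0$ without (C1) or (C2).

### 4.2. Robustness under Median Clipping

A median threshold typically clips about half of the retained updates, so (C1) is restrictive. Condition (C2) is hard to verify when $\tau>1$. The next result drops (C1) and offers a learning-rate condition in place of (C2).

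**Lemma 2** (Robustness without (C1)). *Let Assumptions 2–3 hold, with $0\le m<n/(3+\epsilon)$ and $|\mathcal S|\ge n-2m$. Suppose that either*

- *(C2) holds and $\eta\le1/(2\tau)$, or*
- *Assumption 1 holds and $\eta\le1/(3\tau\max\{1,\mu\})$.*

*Then AlignIns has the following guarantees.*

1. *If the radii are large enough that $\mathcal S=[n]$, it is $\kappa_0$-robust. The same holds for any $\mathcal S$ if $c$ is changed to the median of all $n$ norms.*
2. *If $m<n/4$, it is κ-robust with $\kappa=8c^2+\frac{n-m}{n-4m}(\bar\nu+\bar\zeta)$.*
3. *If $m\le n/5$, it is $\kappa_0$-robust.*

*Proof.* See Appendix A.3.

**Remark 2.** Part 1 shows that taking the median before filtering, as in [3], removes the need for (C1) over the whole range $m<n/(3+\epsilon)$. Part 3 includes the default attack ratio of 20% in [2]. We do not claim the exact coefficient $\kappa_0$ for the unmodified rule with general radii when $n/5<m\le n/4$.

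## 5. Counterexamples

Both examples use the default radii $\lambda_c=\lambda_s=1$, the mask size $k=d$, strongly convex quadratic objectives and exact gradients, so $\bar\nu=0$. They satisfy Assumptions 1–3 and every hypothesis printed in [2, Lemma 1]. Each has a parameter $R>1$. As $R\to\infty$, the error diverges while $\kappa_0$ stays fixed.

**Failure without (C1).** Let $3m<n<4m$, for example $(n,m)=(7,2)$, and let $0<\epsilon<n/m-3$. Take $\theta=(1,-1,0)$, $\tau=1$ and $\eta=1/2$, so that (C2) follows from Assumption 3. Give benign client $i$ the objective

$$\mathcal L_i(x)=\|x-\theta-v_i\|^2,\qquad v_i=(R+j_i,\;R-j_i,\;z_i).$$

Here $j_i=1$ for $m$ clients, $j_i=-1$ for $m$ clients, and $j_i=0$ for the other $n-3m$. One client with $j_i=1$ has $z_i=-1$, and all others have $z_i=1$. Then $\Delta_i=v_i$. Since $\|v_i-(R,R,0)\|^2\le3$, Assumption 3 holds with $\bar\zeta=12$. Every malicious client sends $(1,1,1)$.

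The benign TDA scores are $j_iw$ for some $w>0$, and the malicious scores are $0$. The median is $0$ and the variance is at most $2mw^2/(n-1)<w^2$. So the TDA test rejects exactly the $2m$ clients with $j_i\ne0$. All MPSA scores equal $1$, except that of the client with $z_i=-1$, which is already rejected.

Thus $|\mathcal S|=n-2m$. Because $m>n-3m$, the malicious clients form a strict majority of $\mathcal S$, and $c=\sqrt3$. Therefore

$$\|\widetilde\Delta-\bar\Delta_{\mathcal B}\|\ge\|\bar\Delta_{\mathcal B}\|-c\ge\sqrt2\,R-\sqrt3 .$$

The example also shows that the fraction $1/4$ in Lemma 2 cannot be raised.

**Failure without (C2).** Take $n=4$, $m=1$, $\epsilon=1/2$, $d=1$, $\theta=1$, $\tau=2$ and $\eta=1/4$. The benign objectives are

$$\mathcal L_i(x)=\frac{R+8}2(x-1)^2-a_i(x-1),\qquad(a_1,a_2,a_3)=\Big(-\frac{16}R,-\frac{16}R,16\Big).$$

Assumption 3 holds with $\bar\zeta=256$. Two gradient steps give $\Delta_i=-a_iR/16$, so the benign updates are $1,1,-R$. The malicious client sends $1$.

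In each test, client 3 is at least two standard deviations from the median, and the other clients are at the median. Hence $|\mathcal S|=3$, $c=1$ and $\widetilde\Delta=1$. Condition (C1) holds, yet $|\widetilde\Delta-\bar\Delta_{\mathcal B}|=(R+1)/3$.

## 6. Conclusion

The κ-robustness of AlignIns follows from one comparison with an unclipped benign update, a count of such updates, and a variance bound. The printed statement needs two additional conditions. We have made them explicit, shown that they cannot be deleted, and given checkable substitutes. The propagation-error bound of [2], which takes the robustness coefficient as an input, is not treated here.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] J. Xu, Z. Zhang, and R. Hu. Detecting backdoor attacks in federated learning via direction alignment inspection. CVPR, 2025. arXiv:2503.07978.

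[3] T. D. Nguyen, P. Rieger, et al. FLAME: Taming backdoors in federated learning. USENIX Security, 2022.

[4] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023. arXiv:2302.01772.

[5] J. Xu, Z. Zhang, and R. Hu. Achieving Byzantine-resilient federated learning via layer-adaptive sparsified model aggregation. WACV, 2025. arXiv:2409.01435.

[6] H. Zhang, Z. Yu, G. Wang, T. He, W. Ma, X. Zhang, and J. Yu. Defending against backdoor attacks via alignment checking in model-contrastive federated learning. arXiv:2607.26933, 2026.

[7] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018. arXiv:1703.04940.

[8] A. Karakulev, U. Zafar, S. Toor, and P. Singh. Bayesian robust aggregation for federated learning. arXiv:2505.02490, 2025.

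[9] Y. Allouah, R. Guerraoui, N. Gupta, A. Jellouli, G. Rizk, and J. Stephan. Adaptive gradient clipping for robust federated learning. ICLR, 2025. arXiv:2405.14432.

[10] D. Data and S. Diggavi. Byzantine-resilient high-dimensional federated learning. arXiv:2006.13041, 2020.

[11] Y. Allouah et al. Byzantine-robust federated learning: Impact of client subsampling and local updates. arXiv:2402.12780, 2024.

## Appendix A. Proof Preliminaries and Proofs

### A.1. A Useful Inequality

Subtracting the average is an orthogonal projection. Hence $D$ is a seminorm, and $D(u)^2\le\mathbb E\,|\mathcal B|^{-1}\sum_{i\in\mathcal B}\|u_i\|^2$.

**Lemma 3.** *Under Assumption 2 and (C2), if $\eta\le1/(2\tau)$, then*

$$D(\Delta)^2\le(\bar\nu+\bar\zeta)/4. \tag{2}$$

*Proof.* Write $g^s=h^s+\xi^s$. Given the past, $h^s$ is fixed and $\xi^s$ has mean zero, so the cross term vanishes:

$$D(g^s)^2=D(h^s)^2+D(\xi^s)^2\le\bar\zeta+\bar\nu .$$

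The triangle inequality now gives $D(\Delta)\le\eta\sum_{s<\tau}D(g^s)\le\frac12\sqrt{\bar\nu+\bar\zeta}$. ∎

### A.2. Proof of Lemma 1

By (C1), $|\mathcal P|\ge|\mathcal S|-m\ge n-3m>\epsilon m$. So $\mathcal P$ is nonempty, and

$$\frac{|\mathcal B|}{|\mathcal P|}\le\frac{n-m}{n-3m}=1+\frac{2m}{n-3m}\le1+\frac2\epsilon. \tag{3}$$

Take expectations in (1), and apply (3) and then (2):

$$\mathbb E\|\widetilde\Delta-\bar\Delta_{\mathcal B}\|^2\le8c^2+2\Big(1+\frac2\epsilon\Big)D(\Delta)^2\le8c^2+\Big(\frac12+\frac1\epsilon\Big)(\bar\nu+\bar\zeta).$$

This is at most $\kappa_0$ term by term. ∎

### A.3. Proof of Lemma 2

This subsection is not needed for Lemma 1.

**The variance bound.** Under the first alternative, (2) is Lemma 3. Under the second, we derive (2) from the standard client-drift recursion (see, e.g., [10, 11]). Let $\bar\theta^s$ be the average benign iterate, and write

$$g_i^s=\big[\nabla\mathcal L_i(\bar\theta^s)+\xi_i^s\big]+\big[\nabla\mathcal L_i(\theta_i^s)-\nabla\mathcal L_i(\bar\theta^s)\big].$$

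Assumption 3 applies at the common point $\bar\theta^s$. As in Lemma 3, the first bracket therefore has spread at most $\sqrt{\bar\nu+\bar\zeta}$. By Assumption 1, the second has spread at most $\mu D(\theta^s)$. Thus

$$D(\theta^{s+1})\le(1+\eta\mu)D(\theta^s)+\eta\sqrt{\bar\nu+\bar\zeta},\qquad D(\theta^0)=0 .$$

It follows that

$$D(\Delta)=D(\theta^\tau)\le\eta\tau e^{\eta\mu\tau}\sqrt{\bar\nu+\bar\zeta}\le\tfrac13e^{1/3}\sqrt{\bar\nu+\bar\zeta}.$$

Since $e^{1/3}<3/2$, inequality (2) holds under either alternative. From now on, put $r:=m/(n-2m)$.

**Part 1.** At least $n/2$ updates have norm at most $c$. Hence $|\mathcal P|\ge n/2-m$ and $|\mathcal B|/|\mathcal P|\le2(1+r)$. By (1) and (2), the expected error is at most $8c^2+(1+r)(\bar\nu+\bar\zeta)\le\kappa_0$.

**Part 2.** Let $\mathcal Q:=\mathcal P\cap\mathcal S$. At least half of the retained updates have norm at most $c$, so

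$$|\mathcal P|\ge|\mathcal Q|\ge|\mathcal S|/2-m\ge(n-4m)/2>0. \tag{4}$$

Substituting (4) and (2) into (1) gives the claim.

**Part 3.** Now $0\le r\le1/3$. We compare the output with $\bar\Delta_{\mathcal Q}$, which has norm at most $c$. The updates in $\mathcal Q$ are unclipped, and $|\mathcal S\setminus\mathcal Q|/|\mathcal S|\le1/2+r$ by (4). Hence

$$\|\widetilde\Delta-\bar\Delta_{\mathcal Q}\|=\frac1{|\mathcal S|}\Big\|\sum_{i\in\mathcal S\setminus\mathcal Q}\big(\operatorname{clip}_c(\Delta_i)-\bar\Delta_{\mathcal Q}\big)\Big\|\le(1+2r)c .$$

Next, $\bar\Delta_{\mathcal Q}-\bar\Delta_{\mathcal B}=\sum_{i\in\mathcal B}w_i(\Delta_i-\bar\Delta_{\mathcal B})$ with $w_i=\mathbf 1_{i\in\mathcal Q}/|\mathcal Q|-1/|\mathcal B|$. By (4),

$$|\mathcal B|\sum_{i\in\mathcal B}w_i^2=\frac{|\mathcal B|}{|\mathcal Q|}-1\le\frac{n+2m}{n-4m}=\frac{1+4r}{1-2r}.$$

Cauchy–Schwarz then gives $\mathbb E\|\bar\Delta_{\mathcal Q}-\bar\Delta_{\mathcal B}\|^2\le\frac{1+4r}{1-2r}D(\Delta)^2$. Using (2) and $\|x+y\|^2\le3\|x\|^2+\frac32\|y\|^2$, we obtain

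$$\mathbb E\|\widetilde\Delta-\bar\Delta_{\mathcal B}\|^2\le3(1+2r)^2c^2+\frac{3(1+4r)}{8(1-2r)}(\bar\nu+\bar\zeta).$$

The first coefficient satisfies $3(1+2r)^2\le5(1+2r)\le8(1+r)$. For the second, note that

$$8(1+r)^2(1-2r)-3(1+4r)(1-r)=5-9r-12r^2-16r^3 .$$

The right side decreases on $[0,1/3]$ and equals $2/27$ at $r=1/3$, so it is positive. Moreover, $(1+r)/(1-r)=(n-m)/(n-3m)\le1+2/\epsilon$. Therefore

$$\frac{3(1+4r)}{8(1-2r)}\le\frac{(1+r)^2}{1-r}\le(1+r)\Big(1+\frac2\epsilon\Big).$$

Each term is at most its counterpart in $\kappa_0$. ∎
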